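# Exactness and Learning Time of the Competitive Hebb Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The competitive Hebb rule joins the two pointers nearest to each input pattern from a set $M\subset\mathbb R^D$. Martinetz and Schulten proved that it eventually forms the induced Delaunay graph if certain straight triangles lie in $M$, a hypothesis that excludes even a circle. For compact $M$ we replace the triangles by a weaker condition on tangent cones. For pointers on a compact set of reach $\tau$ it suffices that $r^2<\delta\tau$, where $r$ bounds the distance from a pattern to its second nearest pointer and $\delta$ is the least distance between pointers. The constant is optimal. Among compact sets with an interior corkscrew condition, we characterize those on which all sufficiently fine homogeneous pointer sets yield the correct graph. We also determine the learning time. Let $N$ pointers and the patterns be drawn independently, from continuous positive densities, on a smooth compact manifold of dimension $d\ge2$, with or without boundary. The probability that $tN^{d+1}$ patterns produce exactly the induced Delaunay graph tends to $\exp(-\kappa_dJt^{-1/d})$, with explicit constants $\kappa_d$ and $J$.*

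**Keywords**—Competitive Hebb rule, Induced Delaunay triangulation, Witness complex, Reach, Tangent cone, Poisson limit.

## 1. NEIGHBORHOOD GRAPHS AND HEBBIAN LEARNING

Clustering, interpolation, and path planning on a set of patterns become combinatorial tasks once the set is replaced by finitely many prototypes and a graph of their neighborhood relations. Throughout, $D\ge2$, the pattern set $M\subset\mathbb R^D$ is compact, and $S\subset\mathbb R^D$ is a finite set of at least three *pointers*. Balls $B(x,s)$ are open. The Voronoi polyhedra of first and second order are

$$V_a=\{v: |v-a|\le|v-q|\ \ \forall q\in S\},$$

$$V_{ab}=\{v:\max(|v-a|,|v-b|)\le|v-q|\ \ \forall q\in S\setminus\{a,b\}\}.$$

The *induced Delaunay graph* $\mathcal D$ joins $a$ and $b$ if $V_a\cap V_b\cap M\ne\emptyset$.

The competitive Hebb rule of Martinetz and Schulten (1994) starts without edges and, for each presented pattern $v\in M$, joins the two pointers nearest to $v$. The edges that it can create form the *Hebb graph* $\mathcal H$, which joins $a$ and $b$ if $V_{ab}\cap M\ne\emptyset$. Clearly $\mathcal D\subseteq\mathcal H$. We call $S$ *exact* if $\mathcal H=\mathcal D$.

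The main theorem of Martinetz and Schulten, their Theorem 3, says that $S\subset M$ is exact if it is *dense*, meaning that $M$ contains the triangle spanned by each pattern and its two nearest pointers. This leaves two problems. First, the hypothesis requires straight segments in $M$, so no pointer set on a sphere or a round torus satisfies it. Second, the conclusion does not say how many patterns are needed.

In Section 2 we prove exactness under a weaker hypothesis. In Section 3 we derive a sampling condition with an optimal constant for sets of positive reach, and we determine the thick sets on which homogeneous refinement always leads to exactness. In Section 4 we find the learning curve and the limit law of the learning time for random pointers on smooth compact manifolds.

## 2. TANGENT DIRECTIONS REPLACE TRIANGLES

The tangent cone $\operatorname{Tan}(M,v)$ consists of all limits of $(v_n-v)/t_n$ with $v_n\in M$ and $t_n\downarrow0$.

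**DEFINITION 1.** *$S$ is tangentially dense on $M$ if the cone $v+\operatorname{Tan}(M,v)$ meets the interior of $V_b$ whenever $v\in M$ and $a,b\in S$ satisfy $|v-a|<|v-b|\le|v-q|$ for all $q\in S\setminus\{a\}$.*

A dense set is tangentially dense, because $[v,b]\subset M$ implies $b-v\in\operatorname{Tan}(M,v)$. For compact $M$, the following result therefore contains the theorem of Martinetz and Schulten. It does not require the pointers to lie on $M$.

**THEOREM 1.** *Every tangentially dense pointer set is exact.*

*Proof.* Suppose that $ab$ belongs to $\mathcal H$ but not to $\mathcal D$. The affine function $\varphi(v)=|v-b|^2-|v-a|^2$ then has no zero on the nonempty compact set $V_{ab}\cap M$. Let $x$ minimize $|\varphi|$ there. By symmetry we may assume $\varphi(x)>0$. Definition 1 provides $p\in\operatorname{int}V_b$ and points

$$x_n=(1-t_n)x+t_np+o(t_n)\in M,\qquad t_n\downarrow0.$$

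Since $\varphi(p)<0$, we have $0<\varphi(x_n)<\varphi(x)$ for large $n$. For $q\ne a,b$, the affine function $|v-q|^2-|v-b|^2$ is nonnegative at $x$ and positive at $p$, so it is positive at $x_n$ for large $n$. Hence $x_n\in V_{ab}\cap M$, contrary to the choice of $x$. ■

## 3. SHARP SAMPLING CONDITIONS FOR CURVED SETS

The Hebb graph has since been studied as the edge graph of the *witness complex*. De Silva (2003) extended the Euclidean case of the theorem to simplices of all dimensions. Attali, Edelsbrunner, and Mileyko (2007) extended his result to finely sampled smooth closed curves and surfaces. On manifolds of higher dimension the statement about simplices fails (Oudot, 2008), although it can be repaired by weighting the pointers (Boissonnat, Guibas, & Oudot, 2009).

The argument closest to Theorem 1 is due to Shewchuk (2026). On smooth closed manifolds of any dimension, he follows tangent rays that meet the normal disc of a pointer. He proves that $V_b\cap M$ has a star-shaped projection and is connected if it lies within $0.786$ times the local feature size of $b$. Applied to $S\setminus\{a\}$, this gives exactness for fine samples of such manifolds. Khoury (2026) improves the sampling bounds for surfaces in $\mathbb R^3$. These results on curved sets concern manifolds without boundary. We allow boundaries, singularities, and varying dimension, and we will see that fineness alone is then insufficient.

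### 3.1. Sets of Positive Reach

Let $r(S)$ be the largest distance from a point of $M$ to its second nearest pointer, and let $\delta(S)$ be the least distance between two pointers. The set $M$ has *reach* at least $\tau$ if every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. By Federer (1959, Theorem 4.18), this is equivalent to

$$\operatorname{dist}(y-x,\operatorname{Tan}(M,x))\le\frac{|y-x|^2}{2\tau}\qquad(x,y\in M).\tag{1}$$

**THEOREM 2.** *Let $M$ have reach at least $\tau>0$, and let $S\subset M$. Then $S$ is exact in each of the following cases:*

*(a) $r(S)^2<\delta(S)\,\tau$;*

*(b) $M$ is a $C^2$ submanifold without boundary and $r(S)<\tau$.*

*Proof.* Let $v,a,b$ be as in Definition 1, and write $r=r(S)$, so that $|v-b|\le r$.

(a) By (1), the cone $v+\operatorname{Tan}(M,v)$ meets $B(b,\delta(S)/2)$, which lies in the interior of $V_b$.

(b) We use the normal disc, as Shewchuk does. If $n$ is normal to $M$ at $b$ and $|n|<\tau$, then (1) gives, for every pointer $q\ne b$,

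$$|b+n-q|^2-|n|^2\ge|q-b|^2(1-|n|/\tau)>0.\tag{2}$$

Thus $b+n\in\operatorname{int}V_b$. The largest principal angle $\beta$ between the tangent spaces at $b$ and $v$ satisfies $\sin(\beta/2)\le|v-b|/2\tau$ (Boissonnat, Lieutier, & Wintraecken, 2019). Orthogonal projection between the two normal spaces therefore has least singular value at least $\cos\beta\ge1-r^2/2\tau^2$. The component of $v-b$ normal at $v$ has length at most $r^2/2\tau$, so it is the projection of a normal vector $n$ at $b$ with

$$|n|\le\frac{r^2/2\tau}{1-r^2/2\tau^2}<\tau.$$

Then $b+n-v$ is tangent at $v$. In both cases Theorem 1 applies. ■

An edge $ab$ outside $\mathcal D$ is a *robust false edge* if some pattern is strictly closer to $a$ and $b$ than to all other pointers. Independent patterns from any distribution with support $M$ create such an edge almost surely. The next theorem shows that the separation in (a) cannot be dropped and that the constant cannot be improved.

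**THEOREM 3.** *Let $M=\{v\in\mathbb R^2:1\le|v|\le3\}$, a set of reach one, and let $c>1$. There are sets $S\subset M$, with $r(S)$ arbitrarily small and $r(S)^2<c\,\delta(S)$, that have a robust false edge.*

*Proof.* Let $\rho>0$ be small, and put $e=(0,1)$ and $\delta_0=(1-2\rho)\rho^2$. Let $a$ and $b$ be the points of the unit circle at distance $\rho$ from $e$, with $b$ on the right. Their height is $1-\rho^2/2$. The reflection of $b$ in the horizontal line through $e$ therefore lies on $\partial B(e,\rho)$ at distance $\rho^2$ from $b$. On the short arc between these two points choose $q$ with $|q-b|=(1-\rho)\rho^2$.

Both coordinates of $q-b$ are positive. Hence $q$ is interior to $M$, and the pattern $v=e-(\delta_0/3,0)$ is strictly closer to $a$ and $b$ than to $q$. Move $q$ toward $e$ so slightly that these statements and $|q-b|>\delta_0$ remain true. On the vertical axis, which bisects $a$ and $b$, the function $|y-q|^2-|y-b|^2$ is now negative at $e$ and decreases upward. So $V_a\cap V_b$ contains no point of height at least one.

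Put $M'=M\setminus B(e,\rho+\delta_0)$. Obtain $S$ by adding points of $M'$ to $\{a,b,q\}$ for as long as all distances can be kept at least $\delta_0$. The added points are farther from $v$ than $a$ and $b$ are, and every point of $M'$ is at distance less than $\delta_0$ from $S$.

Every point of $M$ is within $\rho+\delta_0$ of some $y\in M'$, as one sees by moving horizontally away from the axis. The connected set $M'$ also contains a point $y'$ with $|y-y'|=2\delta_0$, and the pointers nearest to $y$ and $y'$ differ. Thus $r(S)\le\rho+4\delta_0$. In particular, $V_b\cap M$ contains no point of height at most $-1$. It follows that $V_a\cap V_b\cap M=\emptyset$. Finally, $(\rho+4\delta_0)^2/\delta_0\to1$ as $\rho\to0$. ■

### 3.2. Sets on Which Homogeneous Refinement Succeeds

Martinetz and Schulten expected a homogeneous distribution of sufficiently many pointers to suffice. We now determine when it does.

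**DEFINITION 2.** *Homogeneous refinement succeeds on $M$ if for every $K>0$ there is $r_K>0$ such that each $S\subset M$ with $r(S)\le\min(r_K,K\delta(S))$ is exact.*

**DEFINITION 3.** *$M$ is subsmooth if $\operatorname{dist}(y-x,\operatorname{Tan}(M,x))=o(|y-x|)$ uniformly for $x,y\in M$ as $|y-x|\to0$. It is thick if there are $c_0,s_0>0$ such that $M\cap B(y,s)$ contains a $D$-dimensional ball of radius $c_0s$ whenever $y\in M$ and $0<s\le s_0$.*

The first term is borrowed from variational analysis (Aussel, Daniilidis, & Thibault, 2005). Sets of positive reach and compact $C^1$ submanifolds, with or without boundary, are subsmooth. Thickness is the interior corkscrew condition, which the closure of every bounded Lipschitz domain satisfies.

**THEOREM 4.** *Homogeneous refinement succeeds on every compact subsmooth set. On a compact thick set it succeeds if and only if the set is subsmooth.*

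*Proof.* If $M$ is subsmooth, choose $r_K$ so that $\operatorname{dist}(y-x,\operatorname{Tan}(M,x))\le|y-x|/3K$ for $|y-x|\le r_K$. The cone in Definition 1 then passes within $\delta(S)/3$ of $b$, and Theorem 1 applies.

Now let $M$ be thick but not subsmooth. There are $\eta\in(0,1/2)$ and pairs $x,y\in M$, with $\ell=|x-y|$ arbitrarily small, such that $x+\operatorname{Tan}(M,x)$ misses $B(y,\eta\ell)$. Choose a ball $B(b,2\sigma)\subset M\cap B(y,\eta\ell)$ with $\sigma=c_0\eta\ell/2$. Write $b=x+\rho e_0$, where $\rho>0$ and $e_0,\dots,e_{D-1}$ is an orthonormal basis. On $\partial B(x,\rho)$ take a point $a$ with $|a-b|=\sigma$, and the points

$$q_j^\pm=x+\rho(e_0\cos\alpha\pm e_j\sin\alpha),\qquad\alpha=\frac{\sigma}{3D\rho},\quad 1\le j<D.$$

The points at least as close to $b$ as to every $q_j^\pm$ form the cone $\Lambda$ with apex $x$ over the cube

$$Q=\Big\{b+\sum_{j\ge1}t_je_j:|t_j|\le\rho\tan(\alpha/2)\Big\}\subset B(b,\sigma/3).$$

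Since $Q$ is compact and misses $x+\operatorname{Tan}(M,x)$, the point $x$ is isolated in $M\cap\Lambda$.

The function $\varphi(v)=|v-b|^2-|v-a|^2$ vanishes at $x$ and is at most $-\sigma^2/3$ on $Q$. Move $a$ slightly toward $x$. Then $\varphi(x)>0$, and the zeros of $\varphi$ in $\Lambda$ lie in an arbitrarily small punctured neighborhood of $x$, hence outside $M$. So every point of $M\cap\{\varphi=0\}$ is strictly closer to some $q_j^\pm$ than to $b$. By compactness, this persists when we move the $q_j^\pm$ slightly away from $x$. Now $ab$ is a robust false edge, created by $x$.

These pointers lie in $M$, and their mutual distances are at least $\delta_0=c_1\ell$, with $c_1>0$ independent of $\ell$. Add points of $M\setminus\overline B(x,\rho)$ for as long as this separation can be kept. The false edge survives.

For $v\in M$, the set $M\cap B(v,2\delta_0/c_0)$ contains a ball of radius $2\delta_0$. If this ball meets $\overline B(x,\rho)$, then $a$ and $b$ are within $O(\ell)$ of $v$. Otherwise two of its points, $2\delta_0$ apart, are within $\delta_0$ of two different pointers. Thus $r(S)=O(\ell)$ and $\delta(S)\ge c_1\ell$, and homogeneous refinement fails. ■

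For example, homogeneous refinement fails on every polygonal region with a re-entrant corner, such as the free space around a polygonal obstacle.

## 4. RANDOM POINTERS REQUIRE $N^{d+1}$ PATTERNS

A finite set of patterns, however fine, may fail to witness some Delaunay simplices (Guibas & Oudot, 2008). Boissonnat, Dyer, and Ghosh (2015) avoid this in flat space by perturbing the pointers. We keep the pointers fixed and ask how long the rule takes. This is an extreme value problem for the sets $V_{ab}\cap M$. Related problems for ordinary Poisson–Voronoi cells were solved by Calka and Chenavier (2014).

In this section $M$ is a $C^\infty$ compact submanifold of dimension $d\ge2$ with smooth, possibly empty, boundary. Let $f$ and $g$ be continuous, strictly positive probability densities on $M$. We draw $N$ pointers from $f$ and $T$ patterns from $g$, all independently. Let $G_T$ be the graph formed by the rule, and let $X$ count the edges of $\mathcal D$ that are *missing* from $G_T$.

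Let $U$ be the set of tuples $u=(u_1,\dots,u_{d+2})$ of unit vectors in $\mathbb R^d$ for which $[u_1,u_2]$ meets $\operatorname{conv}\{u_3,\dots,u_{d+2}\}$. Let $\Delta(u)$ be the volume of the convex hull of all the $u_i$, and put

$$\mu_u(\zeta)=\max_{i\le2<k}\langle\zeta,u_k-u_i\rangle,\qquad A(u)=\operatorname{vol}\{\zeta\in\mathbb R^d:2\mu_u(\zeta)\le1\}.$$

With $\omega_d$ the volume of the unit ball and $du$ the product of the surface measures, define

$$\kappa_d=\frac{\Gamma(1+\frac1d)\,\Gamma(d+1-\frac1d)}{4d\,\omega_d^{\,d+1-1/d}}\int_U\frac{\Delta(u)}{A(u)^{1/d}}\,du,\qquad J=\int_Mf^{1+1/d}g^{-1/d}.\tag{3}$$

The function $A$ is bounded below and, as Section 4.4 shows, finite almost everywhere on $U$. Hence $0<\kappa_d<\infty$.

**THEOREM 5.** *Under these assumptions, the following hold as $N\to\infty$.*

*(a) The pointer set is exact with probability tending to one.*

*(b) If $T/N\to\infty$ and $T=O(N^{d+1})$, then $\mathbb EX=(\kappa_dJ+o(1))\,N\,(N/T)^{1/d}$.*

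*(c) If $T/N^{d+1}\to t\in(0,\infty)$, then $X$ converges in distribution to a Poisson variable of mean $\kappa_dJt^{-1/d}$, and*

$$\mathbb P(G_T=\mathcal D)\to\exp(-\kappa_dJt^{-1/d}).$$

The proof occupies the rest of this section. It shows that almost all missing edges come from $d+2$ nearly cospherical pointers, and then counts these configurations.

### 4.1. Local Coordinates and Exactness

Put

$$\varepsilon=N^{-1/d},\qquad\theta=(N/T)^{1/d},\qquad R=\log N.$$

The letters $c,C$ denote positive constants independent of $N$, and $N$ is always large. In (b) and (c) we have $\theta\to0$ and $\theta\ge c\varepsilon^d$.

Extend $M$ slightly past its boundary to a smooth $d$-manifold $M^+$, and dilate space by $1/\varepsilon$. The densities become $f/N$ and $g/N$. The volume of $M$ is now of order $N$, and the $(d-1)$-volume of $\partial M$ is $O(N\varepsilon)$. For $x\in M$ and $s\le10R$, the volume of $M\cap B(x,s)$ lies between $cs^d$ and $Cs^d$.

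For $x\in M^+$ within distance one of $M$, let $\pi_x(y)$ be the projection of $y-x$ onto the tangent space $T_x$. In $B(x,10R)$, the manifold $M^+$ is a graph $y=x+\zeta+\psi_x(\zeta)$, with $\zeta=\pi_x(y)$ and

$$|\psi_x|\le C\varepsilon|\zeta|^2,\qquad\|\psi_x'\|\le C\varepsilon|\zeta|,\qquad\|\psi_x''\|\le C\varepsilon.\tag{4}$$

In the coordinates $s=|y-x|^2$ and $u=\zeta/|\zeta|$ we therefore have, uniformly,

$$dy=(1+o(1))\tfrac12s^{d/2-1}\,ds\,du,\qquad\pi_x(y)=(1+o(1))\sqrt s\,u.\tag{5}$$

Let $\mathcal E$ be the event that every ball $B(x,R)$, $x\in M$, contains at least three and at most $CR^d$ pointers. A covering by $O(N)$ balls and Chernoff's bound give $\mathbb P(\mathcal E^c)\le e^{-cR^2}$, which decays faster than any power of $N$.

*Proof of Theorem 5(a).* On $\mathcal E$, the points $v,b$ in Definition 1 satisfy $|v-b|\le R$. Smoothness gives $\operatorname{dist}(q-b,T_b)\le C\varepsilon|q-b|^2$ for all $q\in M$. As in (2), it follows that $b+n\in\operatorname{int}V_b$ whenever $n\perp T_b$ and $|n|\le c/\varepsilon$. If $v\notin\partial M$, then by (4) the plane $v+T_v$ contains such a point, with $|n|=O(\varepsilon R^2)$.

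If $v\in\partial M$, Taylor expansion in a boundary chart gives $\operatorname{dist}(b-v,\operatorname{Tan}(M,v))\le C\varepsilon R^2$. So Definition 1 holds unless some pointer within $R$ of $\partial M$ has another pointer within $2C\varepsilon R^2$. The expected number of such pointers is $O(N\varepsilon R(\varepsilon R^2)^d)=O(\varepsilon R^{2d+1})\to0$. Apply Theorem 1. ■

### 4.2. Degenerate Configurations Are Negligible

For an edge $ab$ of $\mathcal D$, choose a point $x\in M$ that maximizes the margin

$$h(v)=\min_{q\ne a,b}|v-q|^2-\max(|v-a|^2,|v-b|^2).$$

Put $\gamma=h(x)$ and $\rho=\min_{q\ne a,b}|x-q|$. Then $0\le\gamma<\rho^2$, and $\rho\le R$ on $\mathcal E$. Since $\sqrt{\rho^2-\gamma}\le\rho-\gamma/2\rho$, every pattern in $B(x,\gamma/4\rho)$ creates the edge. Given the pointers, the probability that this ball receives no pattern is at most

$$\exp\big(-c(\gamma/\theta\rho)^d\big).\tag{6}$$

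The event $\mathcal E^c$ and the edges with $\gamma>\theta R^2$ therefore contribute $o(1)$ to $\mathbb EX$, which is $o(N\theta)$.

Call those of $a,b$ at squared distance $\rho^2-\gamma$ from $x$ *inner contacts*, and call the other pointers at distance $\rho$ *outer contacts*. Let $\Sigma=\partial M$ if $x\in\partial M$, and $\Sigma=M^+$ otherwise.

After projection to $T_x\Sigma$, the convex hulls of the inner and outer contacts intersect. Otherwise some $e\in T_x\Sigma$ would satisfy $\langle e,w-q\rangle>0$ for all inner $w$ and outer $q$, and moving $x$ along $\Sigma$ in direction $e$ would increase $h$. By Kirchberger's theorem, two finite sets in $\mathbb R^n$ with intersecting convex hulls have subsets with the same property and at most $n+2$ points in total. So either $x\notin\partial M$ and exactly $d+2$ contacts are needed, or at most $d+1$ contacts have affinely dependent projections. We treat the second case first.

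**DEFINITION 4.** *Distinct points $y_1,\dots,y_k\in M$, $2\le k\le d+1$, form a degenerate tuple if there is $x\in M$ such that all $|y_i-x|\le R$, the numbers $|y_i-x|^2$ differ by at most $\theta R^2$, and the projections of the $y_i$ to $T_x\Sigma$ are affinely dependent. Coincident projections count as dependent.*

**LEMMA 1.** *The expected number of degenerate tuples of pointers is $O(N\theta\varepsilon R^C)$.*

*Proof.* It suffices to bound the volume of the degenerate tuples in $M^k$. Fix $k$ and the choice of $\Sigma$. If $\Sigma=M^+$, then $k\ge3$, because $\pi_x$ is injective near $x$. Put

$$l=\dim\Sigma-k+2,\qquad p=d-l\ge1,\qquad\nu=\begin{cases}\varepsilon^2R^3\theta,&\Sigma=M^+,\\ \varepsilon R^2\theta,&\Sigma=\partial M.\end{cases}$$

For $x'\in\Sigma$, let $F(x')$ be the set of tuples in $M\cap B(x',2R)$ with two properties: their squared distances from $x'$ differ by at most $2\theta R^2$, and one of their projections to $T_{x'}\Sigma$ is within $\nu$ of the affine hull of the others.

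A degenerate tuple belongs to $F(x')$ for every $x'\in\Sigma\cap B(x,\theta)$. Indeed, differences of squared distances change by at most $4\theta R$. Moreover, there are coefficients with $\sum\alpha_i=0$ and $\max|\alpha_i|=1$ such that $\xi=\sum\alpha_iy_i$ is normal to $\Sigma$ at $x$. Its length is $O(R)$, and by (4) it is $O(\varepsilon R^2)$ if $\Sigma=M^+$. The tangent space turns by $O(\varepsilon\theta)$ from $x$ to $x'$, so the projection of $\xi$ to $T_{x'}\Sigma$ has length at most $\nu$.

We bound the volume of $F(x')$, assuming by symmetry that the distinguished point is $y_k$. The point $y_1$ ranges over volume $O(R^d)$. By (5), each of $y_2,\dots,y_{k-1}$ then ranges over volume $O(\theta R^C)$. Given these points, $\zeta=\pi_{x'}(y_k)$ lies within $\nu$ of a $p$-dimensional flat in $T_{x'}$. Slice the ball $|\zeta|\le2R$ parallel to this flat. The relevant slices have transversal measure $O(\nu^l)$.

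On each slice, the function $|\zeta|^2+|\psi_{x'}(\zeta)|^2$ has Hessian at least the identity, and its value must lie in an interval of length $4\theta R^2$. Along a ray from its minimizer on the slice, its derivative at distance $\sigma$ is at least $\sigma$. The admissible distances thus lie in an interval $[\sigma_1,\sigma_2]$ with $\sigma_2^2-\sigma_1^2\le8\theta R^2$. The admissible part of the slice has volume $O(\theta^\beta R^C)$, where $\beta=1$ for $p\ge2$ and $\beta=1/2$ for $p=1$. Hence

$$\operatorname{vol}F(x')\le R^C\theta^{k-2}\nu^l\theta^\beta.$$

Integrate over the points $x'\in\Sigma$ within distance one of $M$. Each degenerate tuple is counted with weight at least $c\theta^{\dim\Sigma}=c\theta^{k-2+l}$. The degenerate tuples therefore have volume at most

$$R^C\operatorname{vol}(\Sigma)\,(\nu/\theta)^l\,\theta^\beta.$$

For $p\ge2$ this is $O(N\theta\varepsilon R^C)$, since $l\ge1$ when $\Sigma=M^+$. For $p=1$ we have $l=d-1$ and $\theta^{1/2}\le C\theta\varepsilon^{-d/2}$. The bound is then $N\theta R^C\varepsilon^{3d/2-2}$ for $M^+$ and $N\theta R^C\varepsilon^{d/2}$ for $\partial M$. Both suffice, because $d\ge2$. ■

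On $\mathcal E$, a degenerate tuple arises from at most $CR^{2d}$ edges, since their endpoints lie within $2R$ of $y_1$. These edges contribute $o(N\theta)$ to $\mathbb EX$.

### 4.3. Configurations of $d+2$ Pointers

**DEFINITION 5.** *A frame of type $j\in\{1,2\}$ consists of a center $x\in M\setminus\partial M$, numbers $\rho\in(0,R]$ and $\gamma\in[0,\rho^2)$, and distinct pointers $y_1,\dots,y_{d+2}$ with*

$$s_i:=|y_i-x|^2=\rho^2-\gamma\mathbf 1_{i\le j},$$

*such that the convex hulls of $\{\pi_x(y_i):i\le j\}$ and $\{\pi_x(y_i):i>j\}$ intersect. The order within each group is disregarded. The frame is idle if $B(x,\rho)$ contains at most $2-j$ further pointers and $B(x,\gamma/4\rho)$ contains no pattern.*

Every missing edge not yet accounted for gives an idle frame. We count frames by a change of variables of Blaschke–Petkantschin type (see Schneider & Weil, 2008).

Write $\gamma=\theta z$, let $u_i$ be the direction of $\pi_x(y_i)$, and identify $T_x$ with $\mathbb R^d$ by local orthonormal bases. The $d(d+2)$ parameters $(x,\rho,z,u)$ determine the $y_i$. When the parameters vary, the squared distance from $y_i$ to the original center has differential

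$$2\langle\pi_x(y_i),dx\rangle+2\rho\,d\rho-\theta\mathbf 1_{i\le j}\,dz.$$

This does not involve $du$, so the Jacobian matrix is block triangular in the coordinates (5). Consequently

$$dy_1\cdots dy_{d+2}=(1+o(1))\,2\rho\theta\,|\det L|\prod_i\big(\tfrac12s_i^{d/2-1}\big)\,dx\,d\rho\,dz\,du,\tag{7}$$

where $L$ has rows $(2\pi_x(y_i),1,\mathbf 1_{i\le j})$. By the area formula, integration against (7) counts each tuple once for every parameter value that produces it, so no injectivity is needed. In particular, almost surely no frame has $\gamma=0$. The frame of an edge therefore determines that edge, as $\{a,b\}=S\cap B(x,\rho)$.

We have $|\det L|\le C\rho^d$. Given its pointers, a frame is idle with probability at most $C\exp(-c\rho^d-c(z/\rho)^d)$, by (6) and the binomial distribution of the other pointers. The expected number of idle frames with parameters in any given set is thus at most the integral over that set of

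$$C\theta\,\rho^{d^2+d-3}\exp\big(-c\rho^d-c(z/\rho)^d\big)\,dx\,d\rho\,dz\,du.\tag{8}$$

This bound is integrable in $(\rho,z,u)$.

Call a frame *$\eta$-regular* if:

(i) it has type 2 and its center is farther than $4R$ from $\partial M$;

(ii) $\rho,z\in[\eta,1/\eta]$;

(iii) $u\in U$, and any $d+1$ of the $u_i$ span a simplex of volume at least $\eta$.

For large $N$, all such parameters satisfy the hull condition of Definition 5, because the crossing in (iii) is uniformly stable under perturbation.

**LEMMA 2.** *Let $I_\eta$ count the idle frames that are not $\eta$-regular. Then $\lim_{\eta\to0}\limsup_{N\to\infty}\mathbb EI_\eta/N\theta=0$.*

*Proof.* The centers within $4R$ of $\partial M$ have volume $o(N)$ and are negligible by (8). For fixed $(\rho,z,u)$ we have $\pi_x(y_i)\to\rho u_i$, uniformly in $x$. So the hull condition fails for large $N$ unless it holds for the $u_i$ themselves.

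For type 1, the unit vector $u_1$ must then be a convex combination of other unit vectors, hence equal to one of them. This is a null set of parameters. For type 2 we need $u\in U$, and almost every such $(\rho,z,u)$ satisfies (ii) and (iii) for small $\eta$. Apply dominated convergence with (8), first in $N$ and then in $\eta$. ■

### 4.4. The Learning Curve

Fix $\eta$. Constants may now depend on it. For an $\eta$-regular frame, $v\in M\cap B(x,3R)$, and $\zeta=\pi_x(v)$, equations (4) and (5) give

$$|v-y_k|^2-|v-y_i|^2=s_k-s_i-2\rho\langle\zeta,u_k-u_i\rangle+o(1)|\zeta|,\tag{9}$$

uniformly as $N\to\infty$. By (iii), the vectors $u_k-u_i$ with $i\le2<k$ span $\mathbb R^d$ and have a vanishing linear combination with strictly positive coefficients. Compactness yields

$$\mu_u(\zeta)\ge c|\zeta|.\tag{10}$$

Let $W$ be the set of points of $M\cap B(x,3R)$ that are at least as close to both $y_1,y_2$ as to each of $y_3,\dots,y_{d+2}$. By (9) and (10), $\pi_x(W)$ lies between two sets of the form $\{2\rho\mu_u\le(1+o(1))\gamma\}$. Hence, for a constant $C_1$,

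$$W\subset B(x,C_1\theta),\qquad\operatorname{vol}W=(1+o(1))A(u)(\theta z/\rho)^d.\tag{11}$$

Call the frame *clean* if $B(x,\rho+2C_1\theta)$ contains no further pointer and $W$ contains no pattern. Let $Y_\eta$ count the clean $\eta$-regular frames.

For a clean frame, $y_1y_2$ is an edge of $\mathcal D$, since $x\in V_{y_1}\cap V_{y_2}$. On $\mathcal E$ we have $V_{y_1y_2}\cap M=W$, so this edge is missing. By (9) and (10), $x$ is the unique maximizer of its margin $h$ in $M\cap B(x,3R)$. Two clean frames with the same inner pair have centers within $2/\eta$ of each other, so they have the same center and coincide. Thus $Y_\eta\le N^2$ always, and $Y_\eta\le X$ on $\mathcal E$.

Conversely, suppose that the frame of a missing edge is $\eta$-regular. By (5), almost surely no pattern is at the same distance, at most $R$, from two pointers. So the frame is clean unless a further pointer lies in the shell $\rho\le|y-x|<\rho+2C_1\theta$. By (7), the expected number of $\eta$-regular frames is $O(N\theta)$, and for each of them the shell is occupied with probability $O(\theta)$. Together with Section 4.2 and Lemma 2, this proves

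$$\lim_{\eta\to0}\limsup_{N\to\infty}\frac{\mathbb E|X-Y_\eta|}{N\theta}=0.\tag{12}$$

*Proof of Theorem 5(b).* Expand $\det L$ along its last column. The cofactors of this column form an affine dependence among the $\pi_x(y_i)$, so for an $\eta$-regular frame the first two have the same sign. Each is, in absolute value, $2^dd!$ times the volume of one of the two simplices that make up the convex hull. Thus

$$|\det L|=(1+o(1))\,2^dd!\,\rho^d\Delta(u).$$

Since $T\theta^d=N$, equation (11) shows that the frame is clean with probability

$$(1+o(1))\exp\big(-f(x)\omega_d\rho^d-g(x)A(u)(z/\rho)^d\big).$$

Each frame has $2\cdot d!$ orderings. From (7) we obtain

$$\mathbb EY_\eta=(1+o(1))\frac\theta4\int f(x)^{d+2}\rho^{d^2+d-3}\Delta(u)\,e^{-f(x)\omega_d\rho^d-g(x)A(u)(z/\rho)^d}\,dx\,d\rho\,dz\,du,\tag{13}$$

where the integral extends over the $\eta$-regular parameters. Undoing the dilation in $x$ gives $\mathbb EY_\eta=(\lambda_\eta+o(1))N\theta$. As $\eta\to0$, the constant $\lambda_\eta$ increases to the corresponding integral over all $\rho,z>0$ and $u\in U$. The identities

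$$\int_0^\infty e^{-gA(z/\rho)^d}dz=\frac{\Gamma(1+\frac1d)\,\rho}{(gA)^{1/d}},\qquad\int_0^\infty\rho^{d^2+d-2}e^{-f\omega_d\rho^d}d\rho=\frac{\Gamma(d+1-\frac1d)}{d\,(f\omega_d)^{d+1-1/d}}$$

show that this limit is $\kappa_dJ$. Now use (12). ■

### 4.5. The Last Missing Edges

*Proof of Theorem 5(c).* Here $N\theta\to t^{-1/d}$. Fix $\eta$, and put $\lambda=\lambda_\eta t^{-1/d}$. Call two frames *close* if their centers are within $5/\eta$. Let $Z_m$ count the ordered $m$-tuples of clean frames no two of which are close.

Such frames use disjoint sets of pointers, and the regions that they require to be empty are disjoint. We may apply (7) to each frame. The probability that all are clean is asymptotically the product of the individual probabilities, and excluding close centers removes a fraction $O(1/N)$ of $M^m$. The calculation (13) therefore gives

$$\mathbb EZ_m\to\lambda^m\qquad(m\ge1).\tag{14}$$

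Let $\mathcal B$ be the event that two distinct clean frames are close. We claim that $\mathbb P(\mathcal B)=O(1/N)$. Observe first that if two $\eta$-regular frames share $d+1$ pointers, their centers satisfy

$$|x-x'|=O(\theta).\tag{15}$$

Indeed, apply (9) with $v=x'$ to the shared pointers. The left side is $O(\theta)$, and their directions $u_i$ are uniformly affinely independent.

Suppose that two clean frames have the same $d+2$ pointers. By (15), their direction vectors differ by $o(1)$. The affine dependence among these vectors is unique up to scale, and its normalized coefficients are bounded away from zero. Its signs therefore divide the pointers into the same two groups in both frames. If the inner pairs agree, the frames coincide. Otherwise $d=2$ and the groups are interchanged, so the left side of (9) at $v=x'$ is negative for all $i\le2<k$. But (10), applied to $-\zeta$, gives a pair for which the right side is at least $\gamma>0$. Hence distinct clean frames have different pointer sets.

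On $\mathcal B$, then, some pointer $w$ belongs to the second frame but not to the first. Condition on all pointers except $w$. Among them choose the first frame, and choose the other $d+1$ pointers of the second within $6/\eta$ of the first center. The expected number of choices is $O(N\theta)=O(1)$, by (7) and because the number of further pointers in a ball of fixed radius has bounded moments.

For each choice, (15) determines the second center, and hence its radius, up to $O(\theta)$. So $w$ must lie in a shell of volume $O(\theta)$, which has probability $O(\theta/N)$. Summing over the $N$ choices of $w$ proves the claim.

Let $Z^*$ be the largest size of a family of clean frames no two of which are close. Its $m$-th falling factorial is at most $Z_m$, so all its moments are bounded. Every clean frame is close to a member of such a family and is determined by its inner pair. Thus $Y_\eta\le CR^{2d}Z^*$ on $\mathcal E$. Since $Y_\eta\le N^2$ always, each moment of $Y_\eta$ is at most a power of $R$. It follows that

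$$\mathbb E[Z_m\mathbf 1_{\mathcal B}]\le\big(\mathbb EY_\eta^{2m}\;\mathbb P(\mathcal B)\big)^{1/2}\to0.$$

Outside $\mathcal B$, the variable $Z_m$ is the $m$-th falling factorial of $Y_\eta$. By (14) and the method of moments, $Y_\eta\mathbf 1_{\mathcal B^c}$ converges to a Poisson variable of mean $\lambda$, and so does $Y_\eta$. Letting $\eta\to0$ and using (12) gives the limit law of $X$. Finally, $G_T\subseteq\mathcal H$, so by part (a) the probabilities of $X=0$ and of $G_T=\mathcal D$ have the same limit. ■

## 5. SUMMARY AND CONCLUSION

For the competitive Hebb rule to be exact on a compact set, one suitable tangent direction at each pattern is enough. On sets of reach $\tau$ this gives the condition $r^2<\delta\tau$, whose constant is optimal already for a planar annulus. Among thick sets, homogeneous refinement succeeds precisely on the subsmooth ones. These statements concern the graph that the rule builds. They make no assertion about simplices of higher dimension.

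For independent random pointers on a smooth compact manifold of dimension $d\ge2$, the rule is exact with high probability, but it converges slowly. In the range of Theorem 5(b), halving the expected number of missing edges takes $2^d$ times as many patterns. The time at which the last edge appears, divided by $N^{d+1}$, has a Fréchet limit law of index $1/d$.

Neither the curvature, the boundary, nor the ambient dimension enters this law. The densities enter only through $J=\int_Mf\,(g/f)^{-1/d}$. By Jensen's inequality $J\ge1$, with equality only for $f=g$. Among the pointer densities considered here, learning is therefore asymptotically fastest when the pointers are drawn from the pattern distribution itself.
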